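\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nm}[1]{\lVert #1\rVert_m}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Approximate Message Passing Fixed Point Beyond Gaussian
Designs: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
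\maketitle

\begin{abstract}
Malik and Hassibi obtained the fixed point of approximate message passing
(AMP), with its Onsager term, from the Convex Gaussian Min--max Theorem
(CGMT). Their theorem needs a Gaussian design and assumes that the Primary
Optimization (PO) and the Auxiliary Optimization (AO) have the same
solution. We drop this assumption and determine for which designs the
conclusion holds. Let the design have i.i.d.\ isotropic rows, uniformly
integrable squared marginals, and bounded spectral norm. The entries of a row
may be dependent. We prove that the AMP fixed point has its Gaussian input
channel for all strongly convex regularizers if and only if quadratic forms
of a row concentrate. This is the condition behind the Marchenko--Pastur law.
The regularizer need not be smooth or separable. With a small-ball condition,
the result extends to every separable convex regularizer, and so covers the
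LASSO with arbitrary isotropic log-concave rows. The residual channel need
not be Gaussian, and we find its law. For smooth output losses we obtain the
fixed point of Generalized AMP (GAMP), with an explicit bias in the input
channel.
\end{abstract}

\section{Introduction}
A basic task in statistics and signal processing is to estimate
$x_0\in\R^n$ from $m$ noisy linear measurements $y=Ax_0+w$. A standard
estimator is
\begin{equation}\label{eq:rlr}
 x^*\in\argmin_{x\in\R^n}\Bigl\{\frac12\norm{y-Ax}_2^2+\lambda F(x)\Bigr\},
\end{equation}
where $F$ is convex and $\lambda>0$. Two methods describe $x^*$ sharply when
$A$ is Gaussian and $m,n$ grow proportionally. The CGMT \cite{gordon,tah}
replaces the min--max form of \eqref{eq:rlr}, the PO, by an AO in which two
Gaussian vectors stand in for the matrix. AMP \cite{dmm,bm11,bm12,rangan}
studies an iteration whose fixed points solve \eqref{eq:rlr}. Both describe
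$x^*$ as a proximal map applied to the signal plus white Gaussian noise.

Malik and Hassibi \cite{mh} connected the two methods directly. They assume
that the Gaussian vectors can be coupled to $A$ so that the AO and PO have the
same solution. From this they deduce the AMP fixed-point equations and the
Onsager relation, and they identify the AO vectors with the noise in the two
AMP channels. They leave non-Gaussian designs open, and the later matrix
version of the CGMT \cite{gmh} is also Gaussian. For the LASSO with a Gaussian
design, results that need no matching assumption appear in \cite{mm,cmw}.

Much is known about universality. Designs with independent entries are
treated in \cite{korada,blm,panahi,oymak,hanshen}, independent blocks in
\cite{lahiry}, and nearly deterministic matrices in \cite{dudeja}. Montanari
and Saeed \cite{ms} allow dependent entries if the projections of a row are
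asymptotically Gaussian in all feasible directions. The work closest to ours
is that of Abbasi, Salehi and Hassibi \cite{ash} and of Ghane, Akhtiamov and
Hassibi \cite{gah}. They exchange whole rows in least-squares problems, for
regularizers that are separable or suitably smooth. The hypotheses of
\cite{gah} include concentration of quadratic forms. For general losses, El
Karoui \cite{elkaroui} and Louart \cite{louart} treat quadratic regularizers,
and Yaakoubi et al.\ \cite{yaakoubi} study smooth ones, under
concentration-of-measure hypotheses. To our knowledge, no earlier result
covers arbitrary nonsmooth, nonseparable regularizers with dependent entries,
or gives a condition that is also necessary.

The difficulty is to compute how the minimizer responds to one new row. A
Taylor expansion does this only for a regular objective. We instead keep part
of the Gaussian vector of the AO in the objective. A new row then acts by
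shifting that vector. The shift has bounded Euclidean length, so it is a
bounded change of measure, and no expansion is needed.

\subsection{Contributions}
\begin{enumerate}
\item We prove the AMP fixed point, its Gaussian input channel and the Onsager
relation without any matching assumption, for designs whose rows have
concentrated quadratic forms. We also prove that this condition is necessary.
This is Theorem~\ref{thm:main}, which contains \cite[Theorem~3]{mh}.
\item We find the law of the residual channel in Theorem~\ref{thm:res}. The
design enters through one deterministic projection of a row.
\item For smooth losses and strongly convex regularizers, we prove the GAMP
fixed point and both Onsager relations in Theorem~\ref{thm:gamp}.
\end{enumerate}
Our results concern fixed points. We do not prove convergence of the AMP
iteration, and we give no rates.

\subsection{Organization}
Section~\ref{sec:setup} describes the model and recalls the Gaussian theory.
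Section~\ref{sec:main} treats the squared loss and
Section~\ref{sec:general} treats other losses. The proofs are in the two
appendices.

\section{Notation and Problem Setup}\label{sec:setup}

\subsection{Notation}
For a vector $p$ of any length, $\langle p\rangle$ is the average of its
entries and $\nm p=\norm p_2/\sqrt m$. We write $p\simeq q$ if
$\nm{p-q}\pto0$. The spectral norm of $B$ is $\norm B$. ``With high
probability'' means with probability tending to one. The constants $c,C>0$ do
not depend on $n$ and may change between lines. Throughout,
$h\sim\mathcal N(0,I_n)$ and $Z\sim\mathcal N(0,1)$. Inside an expectation,
$h$, $Z$, a generic row $a$ and a generic noise entry $W$ are independent.
The symbol $\E_h$ averages over $h$ only.

\subsection{Problem Setup}
Let $\delta_n=m/n\to\delta\in(0,\infty)$. The signal $x_0$ is deterministic.
The regularizer $F$ is proper, closed and convex, and may depend on $n$. We
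put $R(e)=\lambda F(x_0+e)$ and $e^*=x^*-x_0$. The entries of $w$ are i.i.d.\
copies of $W$, independent of $A$, with $\sigma_w^2=\E W^2<\infty$.

\begin{assumption}[Design]\label{asm:design}
The rows $a_1,\dots,a_m$ of $A$ are i.i.d.\ copies of $a=\xi/\sqrt m$, where
$\E\xi=0$ and $\E\xi\xi^\top=I_n$. The variables $(\xi^\top\theta)^2$, over
all $n$ and all unit vectors $\theta$, are uniformly integrable. Moreover,
$\norm A\le C$ with high probability.
\end{assumption}

The central condition is that, for every deterministic sequence of symmetric
matrices with $\norm{B_n}\le1$,
\begin{equation}\label{eq:Q}
 a^\top B_na-\frac1m\tr B_n\pto0. \tag{Q}
\end{equation}
It is the standard hypothesis of the Marchenko--Pastur law for dependent
entries \cite{baizhou,yaskov}.

We use a second condition only when $F$ is not strongly convex. Call a unit
vector \emph{$\epsilon$-spread} if its distance from every vector with at most
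$\epsilon n$ nonzero entries is at least $\epsilon$. The condition is
\begin{equation}\label{eq:S}
 \lim_{t\downarrow0}\ \limsup_{n\to\infty}\
 \sup_{\theta\ \epsilon\text{-spread}}\PP(|\xi^\top\theta|\le t)=0
 \qquad\text{for every }\epsilon>0. \tag{S}
\end{equation}

Two large classes satisfy Assumption~\ref{asm:design}, \eqref{eq:Q} and
\eqref{eq:S}. In the first, $\xi$ has i.i.d.\ entries from a fixed law with a
finite fourth moment. The norm bound is then \cite{ybk}, \eqref{eq:Q} is a
variance computation, and \eqref{eq:S} follows from the Berry--Esseen theorem.
In the second, $\xi$ is any isotropic log-concave vector. The norm bound is
then \cite{alpt}, \eqref{eq:Q} is \cite{pajor}, and the marginals have bounded
densities and exponential tails. In contrast, a Gaussian vector times a
bounded, nonconstant, independent radius with unit second moment satisfies
Assumption~\ref{asm:design} but not \eqref{eq:Q}.

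\subsection{AMP Analysis}
For $\mu>0$ put $\eta=\prox_{\lambda F/\mu}$ and $z^*=(y-Ax^*)/\mu$. The
optimality condition of \eqref{eq:rlr} can be written as
\begin{equation}\label{eq:fp}
 v^*=x^*+A^\top z^*,\qquad x^*=\eta(v^*),\qquad
 z^*=y-Ax^*+(1-\mu)z^*.
\end{equation}
This holds for every $\mu$ and every matrix. AMP predicts that, for the right
$\mu$, the vector $v^*-x_0$ is white Gaussian noise and $1-\mu$ is the Onsager
coefficient $\delta_n^{-1}\langle\eta'(v^*)\rangle$.

\subsection{CGMT Analysis}
With $g\sim\mathcal N(0,I_m)$, the AO of \eqref{eq:rlr} is
\[
 \min_e\max_u\Bigl\{\nm e\,g^\top u-\nm u\,h^\top e+u^\top w
 -\frac12\norm u_2^2+R(e)\Bigr\}.
\]
Its stationarity condition in $e$ has the form
$\beta h-\mu e\in\partial R(e)$ for two scalars $\beta,\mu$. With
$\tau=\beta/\mu$, the solution of this inclusion is
\begin{equation}\label{eq:ao}
 e^\circ(h)=\argmin_e\Bigl\{R(e)+\frac\mu2\norm e_2^2-\beta h^\top e\Bigr\}
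 =\eta(x_0+\tau h)-x_0 .
\end{equation}
The scalars are fixed by the usual equations.

\begin{assumption}[Scalar equations]\label{asm:scalar}
The pair $(\tau,\mu)$, which may depend on $n$, stays in a compact subset of
$(0,\infty)\times(0,1]$, and
\begin{equation}\label{eq:scalar}
 \tau^2=\sigma_w^2+\E\nm{e^\circ}^2+o(1),\qquad
 1-\mu=\frac1m\E(\Div\eta)(x_0+\tau h)+o(1).
\end{equation}
\end{assumption}

In \cite{mh}, $F(x)=\sum_jf(x_j)$, the signal has i.i.d.\ entries with a
finite second moment, and the scalar AO has an interior saddle point
$(\tau_*,\beta_*)$. By \cite[Lemma~1]{mh} and the strong law,
Assumption~\ref{asm:scalar} then holds for almost every signal sequence, with
$(\tau,\mu)=(\tau_*,\beta_*/\tau_*)$. Their result is as follows.

\begin{theorem}[{\cite[Theorems~3 and~4]{mh}}]\label{thm:mh}
In that model, let $A$ be Gaussian and let the saddle point be unique, with
$\tau_*>\sigma_w$. Assume that $(g,h)$ can be coupled to $A$ so that the AO
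and PO share a saddle point and a subgradient. Then \eqref{eq:fp} holds with
high probability for some $\widehat\mu\pto\beta_*/\tau_*$. Moreover,
$v^*=x_0+\widehat\tau h$ and $\widehat kz^*=w+\widehat\sigma g$, where
$(\widehat\tau,\widehat\sigma^2,\widehat k)\pto
(\tau_*,\tau_*^2-\sigma_w^2,1)$. If $\eta'$ is almost everywhere jointly
continuous in its argument and threshold, then
$1-\widehat\mu-\delta_n^{-1}\langle\eta'(v^*)\rangle\pto0$. \done
\end{theorem}

\section{Main Results}\label{sec:main}

In place of a matching assumption we use only conditions on $F$ and on the law
of a row. The next assumption ensures that an almost stationary point is close
to every minimizer.

\begin{assumption}[Regularizer]\label{asm:reg}
At least one of the following holds.

(a) $F$ is $c$-strongly convex.

(b) $F(x)=\sum_jf(x_j)$ for a fixed $f$, and \eqref{eq:S} holds. In this case
$(\tau,\mu)$ is fixed, and the empirical law of $x_0$ converges weakly to the
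law of a variable $X_0$.

(c) $\delta>1$ and \eqref{eq:S} holds.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm:design} hold.

(i) Suppose that \eqref{eq:Q} and Assumptions~\ref{asm:scalar}
and~\ref{asm:reg} hold. Then \eqref{eq:rlr} has a minimizer with high
probability. For any measurable choice of minimizer there is, on an enlarged
probability space, a vector $h\sim\mathcal N(0,I_n)$ such that the fixed point
\eqref{eq:fp} satisfies
\begin{equation}\label{eq:channel}
 v^*\simeq x_0+\tau h .
\end{equation}
In particular $e^*\simeq e^\circ(h)$, so the PO and AO solutions match
asymptotically.

(ii) Suppose also that case (b) holds and that $\eta'$ is continuous almost
everywhere. Then
\begin{equation}\label{eq:onsager}
 1-\mu-\frac1{\delta_n}\langle\eta'(v^*)\rangle\pto0 .
\end{equation}

(iii) Conversely, suppose that \eqref{eq:channel} holds for $x_0=0$,
$W\sim\mathcal N(0,1)$ and every quadratic regularizer
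$\lambda F(x)=\frac12x^\top B_n^{-1}x$ with $\norm{B_n}$ and
$\norm{B_n^{-1}}$ bounded and $B_n\succ0$. Then \eqref{eq:Q} holds. \done
\end{theorem}

Thus generalized ridge regression is the hardest case. If the AMP channel is
correct for it, then it is correct for every regularizer in
Assumption~\ref{asm:reg}. Taking $A$ Gaussian in case (b) gives
\cite[Theorem~3]{mh} without its two matching assumptions. The identity
\eqref{eq:channel} cannot be exact in our generality, since $v^*$ is discrete
when the design and the noise are.

The residual channel behaves differently. Put
\begin{equation}\label{eq:mean}
 \bar e=\E e^\circ(h),\qquad \varsigma^2=\E\nm{e^\circ(h)-\bar e}^2 .
\end{equation}

\begin{theorem}\label{thm:res}
Under the hypotheses of Theorem~\ref{thm:main}(i), every bounded Lipschitz
$\varphi:\R^2\to\R$ satisfies
\begin{equation}\label{eq:res}
 \frac1m\sum_{i=1}^m\varphi(w_i,z_i^*)
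 -\E\varphi\bigl(W,\,W-a^\top\bar e+\varsigma Z\bigr)\pto0 .
\end{equation}
\done
\end{theorem}

For Gaussian rows this is the Gaussian channel of Theorem~\ref{thm:mh}. For an
example where it is not, take $F=\frac12\norm\cdot_2^2$ and $x_0=\mathbf1$, so
that $\bar e=-\lambda\mathbf1/(\lambda+\mu)$. Let $\xi$ be uniform on
$[-\sqrt3,\sqrt3]$ along $\mathbf1/\sqrt n$ and independently standard
Gaussian on the orthogonal complement. This design is log-concave. Its input
channel is Gaussian, but the noise in its residual channel is the sum of a
uniform and a Gaussian variable. A decomposition of this kind was given for
test predictions, with smooth regularizers, in \cite{yaakoubi}.

\section{Extension to General Output Losses}\label{sec:general}

Now let $x^*$ minimize $\sum_i\ell(y_i-a_i^\top x)+\lambda F(x)$.

\begin{assumption}[Loss]\label{asm:loss}
The loss $\ell\ge0$ is three times continuously differentiable, $\ell''>0$,
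and $\ell''$, $\ell'''$ and $\ell'\ell'''$ are bounded.
\end{assumption}

The squared, log-cosh and pseudo-Huber losses qualify. Let
$\ell_\kappa(p)=\min_r\{\ell(r)+(p-r)^2/(2\kappa)\}$, with $\ell_0=\ell$. Its
derivative is the GAMP output map. Define
\[
 \Lambda_\kappa(e)=\E\ell_\kappa(W-a^\top e),\qquad
 \Gamma_\kappa(e)=\E\ell_\kappa'(W-a^\top e)^2 .
\]
The AO \eqref{eq:ao} and the equations \eqref{eq:scalar} become
\begin{gather}
 e^\circ(h)=\argmin_e\{R(e)+m\Lambda_\kappa(e)-\beta h^\top e\},
 \label{eq:aogen}\\
 \kappa=\frac{\E h^\top e^\circ}{m\beta}+o(1),\qquad
 \beta^2=\E\Gamma_\kappa(e^\circ)+o(1).\label{eq:scalargen}
\end{gather}
For the squared loss, $\Lambda_\kappa(e)=\frac\mu2(\sigma_w^2+\nm e^2)$ with
$\mu=1/(1+\kappa)$, and we recover \eqref{eq:ao} and \eqref{eq:scalar}. In
general, set
\[
 \mu=\E\ell_\kappa''(W-a^\top e^\circ),\qquad \tau=\frac\beta\mu,\qquad
 b=\E\Bigl[e^\circ-\frac m\mu\nabla\Lambda_\kappa(e^\circ)\Bigr].
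\]
Keep the definition of $\eta$ and \eqref{eq:mean}. With $u^*=\ell'(y-Ax^*)$,
the optimality condition takes the GAMP form
\[
 p^*=y-Ax^*+\kappa u^*,\qquad u^*=\ell_\kappa'(p^*),\qquad
 v^*=x^*+\mu^{-1}A^\top u^*,\qquad x^*=\eta(v^*).
\]

\begin{theorem}\label{thm:gamp}
Let \eqref{eq:Q} and Assumptions~\ref{asm:design} and~\ref{asm:loss} hold, and
let $F$ be $c$-strongly convex. Suppose that $(\kappa,\beta)$ satisfies
\eqref{eq:scalargen} and stays in a compact subset of
$[0,\infty)\times(0,\infty)$, and that $\E\nm{e^\circ}^2\le C$. Then there is
a vector $h\sim\mathcal N(0,I_n)$ such that
\[
 e^*\simeq e^\circ(h),\qquad v^*\simeq x_0+b+\tau h .
\]
Moreover, \eqref{eq:res} holds with $p^*$ in place of $z^*$, and
\begin{equation}\label{eq:gonsager}
 \langle\ell_\kappa''(p^*)\rangle-\mu\pto0,\qquad
 \kappa\mu-\frac1m\E(\Div\eta)(x_0+b+\tau h)\to0 .
\end{equation}
\done
\end{theorem}

The bias $b$ is zero for the squared loss. For Gaussian rows, Stein's identity
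and the concentration of $\nm{e^\circ}$ give $b\simeq0$, so we recover the
channels of \cite[Theorems~5 and~6]{mh}. Those theorems, under their matching
assumption, also allow nonsmooth losses and regularizers that are not strongly
convex. Theorem~\ref{thm:gamp} does not.

\appendices
\section{Proofs for the Squared-Loss Problem}

The proof has six stages. Appendix~\ref{sub:row} computes the effect of one
row. Appendix~\ref{sub:replace} starts from the AO and exchanges pieces of it
for rows, showing that the law of the minimizer is preserved.
Appendix~\ref{sub:kkt} extracts an almost stationary point of the PO, and
Appendix~\ref{sub:exact} passes to the exact minimizer.
Appendix~\ref{sub:res} treats the residual channel, and
Appendix~\ref{sub:nec} proves necessity. Lemmas~\ref{lem:row}--\ref{lem:stein}
assume \eqref{eq:Q} and Assumptions~\ref{asm:design} and~\ref{asm:loss}, so
that they also serve for Theorem~\ref{thm:gamp}.

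We record some elementary facts. At $r=\prox_{\kappa\ell}(p)$,
\[
 \ell_\kappa'(p)=\ell'(r),\quad
 \ell_\kappa''(p)=\frac{\ell''(r)}{1+\kappa\ell''(r)},\quad
 \ell_\kappa'''(p)=\frac{\ell'''(r)}{(1+\kappa\ell''(r))^3},\quad
 \partial_\kappa\ell_\kappa=-\frac12(\ell_\kappa')^2 .
\]
Since $\xi$ is centered and isotropic, $m\Lambda_\kappa$ and $m\Gamma_\kappa$
have bounded Hessians and zero gradient at the origin. Also $\Lambda_\kappa$
is convex, and
\begin{equation}\label{eq:facts}
 \partial_\kappa\Lambda_\kappa=-\tfrac12\Gamma_\kappa,\qquad
 \Lambda_\kappa(e)+\Gamma_\kappa(e)+|\partial_\kappa\Gamma_\kappa(e)|
 \le C(1+\nm e^2).
\end{equation}
By \eqref{eq:Q}, $\norm a_2^2\pto1/\delta$. Its mean has the same limit, so it
is uniformly integrable. Hence
\begin{equation}\label{eq:Q1}
 \sup_{\norm B\le1}\E\bigl|a^\top Ba-m^{-1}\tr B\bigr|\to0 .
\end{equation}
Here $B$ need not be symmetric, and it may be random if it is independent of
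$a$.

\subsection{Adding One Row}\label{sub:row}

The following is the leave-one-out formula of \cite{elkaroui}, for an
objective with no smoothness.

\begin{lemma}\label{lem:row}
Let $\cB$ be a closed, $c$-strongly convex function, possibly random but
independent of $(h,a,W)$. Let $s=\sqrt\nu h$ with $\nu\in[c,C]$, and put
\[
 \phi(s)=\argmin_e\{\cB(e)-s^\top e\},\qquad
 \kappa_\cB=\frac{\E_hh^\top\phi(s)}{m\sqrt\nu},\qquad
 p=W-a^\top\phi(s).
\]
Suppose that $p$ is tight. Add $\ell(W-a^\top e)$ to the objective, let $e^+$
be the new minimizer, and put $r=W-a^\top e^+$. Then
\[
 \norm{e^+-\phi(s)}_2=O_p(1),\qquad r+\kappa_\cB\ell'(r)=p+o_p(1),
\]
and the minimum increases by $\ell_{\kappa_\cB}(p)+o_p(1)$.
\end{lemma}

\head{Proof.}
Condition on $\cB$. All bounds below are uniform in it. The map
$\phi=\nabla\cB^*$ is monotone and $1/c$-Lipschitz. Let $J$ be its Jacobian,
set to zero where it is undefined. Stein's identity gives
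$\kappa_\cB=\E\tr J(s)/m\in[0,C]$.

Let $\phi_1(h)=\phi(\sqrt\nu h)-\E\phi(s)$. The Gaussian Poincar\'e inequality
bounds both $\E\norm{\phi_1}_2^2$ and $\Var(h^\top\phi_1)$ by $Cn$. The
second-order Stein identity \cite{bz} states that
\[
 \E(h^\top\phi_1-\Div\phi_1)^2=\E\norm{\phi_1}_2^2+\E\tr[(\nabla\phi_1)^2],
\]
which is also at most $Cn$. Hence $\Var(\tr J(s))\le Cn$. Together with
\eqref{eq:Q1}, this gives
\[
 \Delta(s,a):=a^\top J(s)a-\kappa_\cB\pto0 .
\]
The event $\Omega=\{\norm a_2^2\le2/\delta\}$ has high probability, and
$\Delta$ is bounded on it. Given $a$, the density of $s+ta$ with respect to
the law of $s$ has second moment $\exp(t^2\norm a_2^2/\nu)$. By
Cauchy--Schwarz,
\[
 \E\bigl[|\Delta(s+ta,a)|;\Omega\bigr]
 \le e^{t^2/(\delta\nu)}\,\E\bigl[\Delta(s,a)^2;\Omega\bigr]^{1/2}\to0 .
\]
Put $G(u)=a^\top(\phi(s+ua)-\phi(s))$. By Fubini's theorem, almost surely
$\phi$ is differentiable at almost every point of the line $s+\R a$. Thus
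$G(u)-\kappa_\cB u=\int_0^u\Delta(s+ta,a)\,dt$, and
\begin{equation}\label{eq:linear}
 \sup_{|u|\le M}|G(u)-\kappa_\cB u|\pto0\qquad\text{for every fixed }M .
\end{equation}

Now let $u=\ell'(r)$. Optimality gives $e^+=\phi(s+ua)$, so $r=p-G(u)$. Since
$uG(u)\ge0$ and $\ell'$ is increasing, $|u|\le|\ell'(p)|$. So $u$ is tight,
and the first two claims follow from the Lipschitz bound and
\eqref{eq:linear}. By conjugacy, the minimum increases by
\[
 \ell(r)+uG(u)-\int_0^uG(t)\,dt=\ell(r)+\tfrac12\kappa_\cB u^2+o_p(1).
\]
Finally,
$\ell(r)+\frac12\kappa_\cB u^2=\ell_{\kappa_\cB}(r+\kappa_\cB u)
=\ell_{\kappa_\cB}(p)+o_p(1)$. \done

\subsection{Exchanging the AO for Rows}\label{sub:replace}

Let $S$ be differentiable and $c$-strongly convex, with
$\nm{\nabla S(0)}\le C$, and let $\nu_0\in[c,C]$. Let $e_0(h)$ minimize
$S(e)-\sqrt{\nu_0}\,h^\top e$, and put
\[
 \kappa_0=\frac{\E h^\top e_0}{m\sqrt{\nu_0}},\qquad
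 \beta_0^2=\E\Gamma_{\kappa_0}(e_0),\qquad
 \nu_k=\nu_0-\frac km\beta_0^2 .
\]
With $h$ independent of $(A,w)$, let $e_k$ minimize
\begin{equation}\label{eq:hybrid}
 \cC_k(e)=S(e)+\sum_{i\le k}\bigl[\ell(w_i-a_i^\top e)
 -\Lambda_{\kappa_0}(e)\bigr]-\sqrt{\nu_k}\,h^\top e .
\end{equation}
This combines row-by-row replacement \cite{ash,ms} with an interpolation
between data and a Gaussian channel, as in \cite{barbier}.

\begin{lemma}\label{lem:replace}
Let $m/2\le K\le m$. Suppose that $\nu_K\ge c$ and that
$S-K\Lambda_{\kappa_0}$ is $c$-strongly convex.

(i) There is a standard Gaussian vector $h'$ with $e_K\simeq e_0(h')$.

(ii) With $r_i=w_i-a_i^\top e_K$, every bounded Lipschitz $\varphi$ satisfies
\[
 \frac1K\sum_{i\le K}\varphi\bigl(w_i,r_i+\kappa_0\ell'(r_i)\bigr)
 -\E\varphi(W,W-a^\top e_0)\pto0 .
\]
\end{lemma}

\head{Proof.}

\head{Step 1: perturbed objectives.}
Call a deterministic sequence $\psi:\R^n\to\R$ a \emph{test function} if
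$\nm{\nabla\psi(0)}$ and the Lipschitz constant of $\nabla\psi$ are bounded.
Fix one. For small $\gamma=(\gamma_1,\gamma_2)$, obtain $\cC_{k,\gamma}$ from
\eqref{eq:hybrid} by adding $\gamma_1\psi$ and replacing $\nu_k$ by
$\nu_k+\gamma_2$. It is $c/2$-strongly convex even without the loss terms. Let
$e_{k,\gamma}$ be its minimizer. Comparing with $e=0$ and using $\ell\ge0$
gives
\begin{equation}\label{eq:apriori}
 \nm{e_{k,\gamma}}^2\le C(1+\nm h^2+\nm w^2).
\end{equation}
The right side is uniformly integrable. The bound remains true if loss terms
are added or deleted. Define the following functions of the first $k$
observations:
\[
 V_k(\gamma)=\frac{\E_h\min\cC_{k,\gamma}}m-\frac{k\beta_0^2\kappa_0}{2m},
 \qquad
 \kappa_{k,\gamma}=\frac{\E_hh^\top e_{k,\gamma}}{m\sqrt{\nu_k+\gamma_2}},
 \qquad
 \beta_{k,\gamma}^2=\E_h\Gamma_{\kappa_0}(e_{k,\gamma}).
\]
By the envelope theorem,
\begin{equation}\label{eq:envelope}
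 \nabla V_k(\gamma)=\bigl(m^{-1}\E_h\psi(e_{k,\gamma}),\,
 -\tfrac12\kappa_{k,\gamma}\bigr).
\end{equation}
The event $\mathcal E=\{\nm w^2\le\sigma_w^2+1\}$ has high probability. On it,
strong convexity gives
$\nm{e_{k,\gamma}-e_{k,\gamma'}}\le C(1+\nm h)\norm{\gamma-\gamma'}_2$. So on
$\mathcal E$ the functions $\nabla V_k$, $\kappa_{k,\gamma}$ and
$\beta_{k,\gamma}^2$ are $C$-Lipschitz in $\gamma$. Put
\[
 D_k=|\kappa_{k,0}-\kappa_0|+|\beta_{k,0}^2-\beta_0^2| .
\]
Then $D_0=0$, and $D_k\le C$ on $\mathcal E$.

\head{Step 2: one exchange.}
Fix $\gamma$. To pass from $k$ to $k+1$, first add the new loss term. Let
$p=w_{k+1}-a_{k+1}^\top e_{k,\gamma}$. By Lemma~\ref{lem:row}, the minimum
increases by $\ell_{\kappa_{k,\gamma}}(p)+o_p(1)$. The increase lies in
$[0,\ell(p)]$. Since $a_{k+1}$ is independent of $e_{k,\gamma}$,
Assumption~\ref{asm:design} and \eqref{eq:apriori} show that $p^2$ is
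uniformly integrable. So the error tends to zero in $L^1$.

Next add the function
\[
 U(e)=-\Lambda_{\kappa_0}(e)
 +\bigl(\sqrt{\nu_k+\gamma_2}-\sqrt{\nu_{k+1}+\gamma_2}\bigr)h^\top e .
\]
The change in the minimum lies between the values of $U$ at the old and new
minimizers. By Lemma~\ref{lem:row} and strong convexity, both minimizers are
within Euclidean distance $O_p(1)$ of $e_{k,\gamma}$. The gradient of $U$ has
norm $O_p(m^{-1/2})$ there. So the change is $U(e_{k,\gamma})+o_p(1)$, and
\eqref{eq:apriori} again gives convergence in $L^1$. Altogether,
\begin{equation}\label{eq:step}
 m\bigl(V_{k+1}(\gamma)-V_k(\gamma)\bigr)
 =\E_h\bigl[\ell_{\kappa_{k,\gamma}}(p)
 -\Lambda_{\kappa_0}(e_{k,\gamma})\bigr]
 +\frac{\beta_0^2}2(\kappa_{k,\gamma}-\kappa_0)+o_{L^1}(1).
\end{equation}
The error is uniform in $k<K$, because the argument applies along any sequence
$k=k_n$.

Average the main terms of \eqref{eq:step} over $(a_{k+1},w_{k+1})$. By
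\eqref{eq:facts}, the result is
\[
 \frac12\int_{\kappa_0}^{\kappa_{k,\gamma}}
 \bigl(\beta_0^2-\E_h\Gamma_t(e_{k,\gamma})\bigr)\,dt .
\]
On $\mathcal E$, both the integrand and the length of the interval are at most
$C(D_k+\norm\gamma_2)$ in absolute value. What remains after this averaging is
a uniformly integrable array of martingale differences. By truncation and
Doob's inequality, its largest partial sum is $o_p(m)$. Therefore, uniformly
in $j\le k\le K$,
\begin{equation}\label{eq:drift}
 |V_k(\gamma)-V_j(\gamma)|\le C\,\frac{k-j}m
 \Bigl(\max_{i\le k}D_i^2+\norm\gamma_2^2\Bigr)+o_p(1).
\end{equation}

\head{Step 3: the scalars do not move.}
Apply \eqref{eq:drift} at $\gamma=(0,0)$, $(\rho,0)$ and $(0,\rho)$. The
gradients are Lipschitz, so for each fixed small $\rho>0$,
\begin{equation}\label{eq:grad}
 \norm{\nabla V_k(0)-\nabla V_j(0)}_2\le
 C\Bigl(\frac{k-j}{m\rho}\max_{i\le k}D_i^2+\rho\Bigr)+o_p(1).
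\end{equation}
First take $\psi=m\Gamma_{\kappa_0}$. By \eqref{eq:envelope}, the left side is
then at least $|D_k-D_j|/3$. Let $D(t)$ be the infimum of the constants that
bound $\max_{k\le\min\{tm,K\}}D_k$ with high probability. Then $D(0)=0$ and
$D(t)\le C$.

Suppose that $D(t)=0$ and $D:=D(t+\zeta)>0$. Taking $\rho=D\sqrt\zeta$ in
\eqref{eq:grad} gives $D\le C\sqrt\zeta D$. This is false for a sufficiently
small constant $\zeta$, which does not depend on $t$. Finitely many such steps
give
\begin{equation}\label{eq:Dzero}
 \max_{k\le K}D_k\pto0 .
\end{equation}
Now use \eqref{eq:grad} for an arbitrary test function, and let
$\rho\downarrow0$. We obtain
\begin{equation}\label{eq:test}
 m^{-1}\bigl(\E_h\psi(e_K)-\E\psi(e_0)\bigr)\pto0 .
\end{equation}

\head{Step 4: proof of (i).}
Let $\Theta$ be bounded by one and $1$-Lipschitz for $\nm\cdot$. By Lasry and
Lions \cite{ll}, such a function on a Hilbert space is uniformly within
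$\epsilon$ of a $1$-Lipschitz function $\Theta_\epsilon$ whose gradient is
$C/\epsilon$-Lipschitz, with $C$ absolute. Then $m\Theta_\epsilon$ is a test
function, so \eqref{eq:test} gives $\E\Theta(e_K)-\E\Theta(e_0)\to0$. The
sequence $\Theta$ was arbitrary, so the convergence is uniform in $\Theta$.
Kantorovich--Rubinstein duality for the metric $\min\{1,\nm{e-e'}\}$ gives the
coupling.

\head{Step 5: proof of (ii).}
Let $e^{(i)}$ minimize $\cC_K$ with the $i$th loss term deleted, and let
$e^{(12)}$ minimize it with the first two deleted. By Lemma~\ref{lem:row},
these are within Euclidean distance $O_p(1)$ of $e_K$. By \eqref{eq:apriori}
and \eqref{eq:Dzero}, the coefficient $\kappa_\cB$ of each deleted problem is
therefore $\kappa_0+o_p(1)$. For $i=1,2$, Lemma~\ref{lem:row} gives
\[
 r_i+\kappa_0\ell'(r_i)=w_i-a_i^\top e^{(i)}+o_p(1)
 =w_i-a_i^\top e^{(12)}+o_p(1).
\]
The second equality holds because $a_i$ has covariance $I_n/m$ and is
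independent of $e^{(i)}-e^{(12)}$.

Given $e^{(12)}$, the pairs $(w_i,w_i-a_i^\top e^{(12)})$, $i=1,2$, are
i.i.d. The function $\Theta(e)=\E\varphi(W,W-a^\top e)$ is bounded and
Lipschitz for $\nm\cdot$. Part (i) and Gaussian concentration give
$\Theta(e^{(12)})-\E\Theta(e_0)\pto0$. By exchangeability, the average in (ii)
thus has mean $\E\Theta(e_0)+o(1)$ and variance $o(1)$. \done

\subsection{An Almost Stationary Point of the PO}\label{sub:kkt}

From here on we use the notation
\eqref{eq:aogen}--\eqref{eq:scalargen} for the squared loss as well.

\begin{lemma}\label{lem:kkt}
Assume the hypotheses of Theorem~\ref{thm:main}(i) or of
Theorem~\ref{thm:gamp}. There is a constant $C$ with the following property.
For every sufficiently small $\alpha>0$ there are random vectors $\tilde e$
and $\tilde s\in\partial R(\tilde e)$, and a standard Gaussian vector $h'$,
such that with high probability
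\begin{equation}\label{eq:almost}
 \nm{\tilde s-A^\top\ell'(\tilde r)}\le C\sqrt\alpha,\qquad
 \nm{\tilde s+m\nabla\Lambda_\kappa(\tilde e)-\beta h'}\le C\alpha^2,
\end{equation}
where $\tilde r=w-A\tilde e$. If $\varphi$ is $1$-Lipschitz and bounded by
one, then with high probability
\begin{equation}\label{eq:almostres}
 \Bigl|\frac1m\sum_{i\le m}
 \varphi\bigl(w_i,\tilde r_i+\kappa\ell'(\tilde r_i)\bigr)
 -\E\varphi(W,W-a^\top e^\circ)\Bigr|\le C\alpha .
\end{equation}
\end{lemma}

\head{Proof.}
In this proof $c$ and $C$ do not depend on $\alpha$. Put $\epsilon=\alpha^2$
and let $R_\epsilon(e)=\min_{e'}\{R(e')+\norm{e-e'}_2^2/(2\epsilon)\}$. We
apply Lemma~\ref{lem:replace} with
\[
 S=R_\epsilon+m\Lambda_\kappa,\qquad \nu_0=\beta^2,\qquad
 K=\lfloor(1-\alpha)m\rfloor .
\]
The function $S$ is $c$-strongly convex. This comes from $m\Lambda_\kappa$ for
the squared loss, and from $R_\epsilon$ in Theorem~\ref{thm:gamp}. Its
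gradient is $(C+1/\epsilon)$-Lipschitz.

Let $s^\circ=\beta h-m\nabla\Lambda_\kappa(e^\circ)\in\partial R(e^\circ)$.
Then $\nabla R_\epsilon(e^\circ+\epsilon s^\circ)=s^\circ$, and so
$\nm{\nabla S(e^\circ+\epsilon s^\circ)-\beta h}\le C\epsilon\nm{s^\circ}$.
Strong convexity and \eqref{eq:scalargen} now give, for large $n$,
\begin{equation}\label{eq:retune}
 \nm{e_0-e^\circ}\le C\epsilon\nm{s^\circ},\qquad
 |\kappa_0-\kappa|+|\beta_0^2-\beta^2|\le C\epsilon .
\end{equation}
In particular, $\nm{\nabla S(0)}$ is bounded in $n$, and
$c\alpha\le\nu_K\le C\alpha$. By \eqref{eq:facts}, the Hessian of
$K(\Lambda_\kappa-\Lambda_{\kappa_0})$ has norm at most $C\epsilon$. Hence
\[
 S-K\Lambda_{\kappa_0}=R_\epsilon+(m-K)\Lambda_\kappa
 +K(\Lambda_\kappa-\Lambda_{\kappa_0})
\]
is $(c\alpha-C\alpha^2)$-strongly convex. So Lemma~\ref{lem:replace} applies
for each small fixed $\alpha$. It gives $e_K\simeq e_0(h')$, and therefore
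$\nabla S(e_K)\simeq\beta h'$.

Put $\tilde s=\nabla R_\epsilon(e_K)$ and $\tilde e=e_K-\epsilon\tilde s$, so
that $\tilde s\in\partial R(\tilde e)$. By Gaussian concentration, $\nm{e_K}$
and $\nm{\tilde s}$ are at most $C$ with high probability. The second bound in
\eqref{eq:almost} follows.

For the first bound, the stationarity condition for $\cC_K$ reads
\[
 \tilde s-\sum_{i\le K}a_i\ell'(w_i-a_i^\top e_K)
 =\sqrt{\nu_K}\,h-m\nabla\Lambda_\kappa(e_K)+K\nabla\Lambda_{\kappa_0}(e_K).
\]
The right side has $\nm\cdot$-norm at most $C\sqrt\alpha$ with high
probability. The last $m-K$ observations are independent of $e_K$. The weak
law for uniformly integrable arrays gives
$m^{-1}\sum_{i>K}\ell'(w_i-a_i^\top e_K)^2\le C\alpha$ with high probability.
Since $\norm A\le C$, including these rows and replacing $e_K$ by $\tilde e$
costs at most $C\sqrt\alpha$. Finally, \eqref{eq:almostres} follows from
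Lemma~\ref{lem:replace}(ii), \eqref{eq:retune} and $m-K\le2\alpha m$. \done

\subsection{Passing to the Exact Minimizer}\label{sub:exact}

Without strong convexity we need a lower bound for $A$ on sparse vectors, as
in \cite{bm12,cmw}. The split into spread and nonspread vectors is that of
\cite{rv}, and the vertex count is a standard sample-compression argument.

\begin{lemma}\label{lem:sparse}
Assume \eqref{eq:S}. For each $q<1$ there is $c_0>0$ such that, with high
probability, $\norm{A\theta}_2\ge c_0\norm\theta_2$ for all $\theta$ with at
most $qm$ nonzero entries.
\end{lemma}

\head{Proof.}
Write $\xi_i=\sqrt m\,a_i$. Uniform integrability gives $p_0>0$ with
$\PP(|\xi^\top\theta|\ge1/2)\ge p_0$ for all unit $\theta$. For fixed
$\theta$, at least $p_0m/2$ rows satisfy this inequality, except with
probability $e^{-p_0m/8}$.

The unit vectors that are not $\epsilon$-spread have a $3\epsilon$-net of unit
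vectors of size $\exp(Cn\epsilon\log(1/\epsilon))$. If $\norm A\le C$, moving
$\theta$ by $3\epsilon$ changes at most $C\epsilon^2m$ of the numbers
$\xi_i^\top\theta$ by more than $1/4$. Fix $\epsilon$ small. Then, with high
probability, every unit vector that is not $\epsilon$-spread has at least
$p_0m/4$ rows with $|\xi_i^\top\theta|\ge1/4$. We work on this event.

Fix $\zeta<\min\{p_0/4,(1-q)/2\}$ and $t<1/4$. Suppose that a unit vector
$\theta$ with support $T$, $|T|\le qm$, has $\norm{A\theta}_2<t\sqrt\zeta$.
Then $I=\{i:|\xi_i^\top\theta|\le t\}$ has at least $(1-\zeta)m$ elements. The
polytope
\[
 \{x\in\R^T:\ \norm x_\infty\le1,\ \ |\xi_i^\top x|\le t\text{ for }i\in I\}
\]
contains $\theta$, so it has a vertex of norm at least one. Let $\theta'$ be
that vertex, normalized. It satisfies $|\xi_i^\top\theta'|\le t$ on $I$, and
so it is $\epsilon$-spread.

A vertex is the unique solution of $|T|$ tight constraints. There are at most
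$4^{m+n}$ choices of $T$, $I$, these constraints and their signs. For a fixed
choice, $\theta'$ depends on at most $qm$ rows, and at least $(1-q)m/2$ other
rows lie in $I$. Let $p(t)$ be the supremum in \eqref{eq:S}. The probability
that such a $\theta$ exists is then at most
$4^{m+n}p(t)^{(1-q)m/2}+o(1)$. This tends to zero for small $t$. \done

\begin{lemma}\label{lem:exact}
Under the hypotheses of Lemma~\ref{lem:kkt}, a minimizer exists with high
probability. For any measurable choice of it, with $r^*=w-Ae^*$, there is a
standard Gaussian vector $h$ such that
\begin{equation}\label{eq:field}
 A^\top\ell'(r^*)+m\nabla\Lambda_\kappa(e^*)\simeq\beta h .
\end{equation}
For every bounded Lipschitz $\varphi$,
\begin{equation}\label{eq:rows}
 \frac1m\sum_{i\le m}\varphi\bigl(w_i,r_i^*+\kappa\ell'(r_i^*)\bigr)
 -\E\varphi(W,W-a^\top e^\circ)\pto0 .
\end{equation}
\end{lemma}

\head{Proof.}
Fix $\rho>0$. We claim that for small $\alpha$, with high probability,
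minimizers exist and all satisfy $\nm{e^*-\tilde e}\le\rho$. When
$\norm A\le C$, the left sides of \eqref{eq:field} and \eqref{eq:rows} are
Lipschitz in $e^*$. So the lemma follows from the claim and
Lemma~\ref{lem:kkt}, by letting $\rho$ and $\alpha$ tend to zero slowly with
$n$.

The vector $\tilde g=\tilde s-A^\top\ell'(\tilde r)$ is a subgradient of the
objective at $\tilde e$, and $\nm{\tilde g}\le C\sqrt\alpha$. This proves the
claim if $F$ is strongly convex. In the other cases the loss is squared.
Moving from $\tilde e$ to $\tilde e+d$ then changes the objective by
\[
 \tilde g^\top d+\tfrac12\norm{Ad}_2^2+H(d),\qquad
 H(d)=R(\tilde e+d)-R(\tilde e)-\tilde s^\top d\ge0 .
\]
By convexity it suffices to find $c>0$, independent of $\alpha$, such that
\begin{equation}\label{eq:growth}
 \tfrac12\norm{Ad}_2^2+H(d)\ge cm\qquad\text{whenever }\nm d=\rho .
\end{equation}
In case (c) of Assumption~\ref{asm:reg}, this is Lemma~\ref{lem:sparse} with
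$1/\delta<q<1$.

In case (b), let $V=X_0+\tau Z$ and
$\tilde v=x_0+\tilde e+\tilde s/\mu$. Then $x_0+\tilde e=\eta(\tilde v)$, and
\eqref{eq:almost} gives $\nm{\tilde v-x_0-\tau h'}\le C\alpha^2$. For $t>0$
define the lower semicontinuous function
\[
 \omega(v)=\min_{\pm}\bigl\{\lambda f(\eta(v)\pm t)-\lambda f(\eta(v))
 \mp t\mu(v-\eta(v))\bigr\}\ge0 .
\]
If $\omega(v)=0$, then $\eta$ has slope one on an interval with endpoint $v$.
As $V$ has a density, \eqref{eq:scalar} gives
\[
 \PP(\omega(V)=0)\le\E\eta'(V)=\delta(1-\mu).
\]
Choose $c_1>0$ with $\PP(\omega(V)\le c_1)\le\delta(1-3\mu/4)$. The set
$\{\omega\le c_1\}$ is closed. By the Portmanteau theorem, for small $\alpha$
the set $T=\{j:\omega(\tilde v_j)\le c_1\}$ has at most $(1-\mu/2)m$ elements
with high probability.

Each $j\notin T$ with $|d_j|\ge t$ contributes more than $c_1$ to $H(d)$. If
there are at least $\mu m/4$ such indices, then \eqref{eq:growth} holds.
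Otherwise $d$ is within Euclidean distance $t\sqrt n$ of a vector with at most
$(1-\mu/4)m$ nonzero entries. Lemma~\ref{lem:sparse} then gives
$\nm{Ad}\ge c_0\rho-Ct$. Choosing $t=c_0\rho/(2C)$ proves
\eqref{eq:growth}. \done

\head{Proof of Theorem~\ref{thm:main}(i) and (ii).}
For the squared loss, the left side of \eqref{eq:field} is $\mu(v^*-x_0)$.
This proves \eqref{eq:channel}. Since $\eta$ is $1$-Lipschitz,
$e^*\simeq e^\circ(h)$. In case (b), the empirical law of $v^*$ therefore
converges weakly in probability to the law of $V$. The function $\eta'$ is
bounded and almost surely continuous at $V$. Hence
$\langle\eta'(v^*)\rangle\pto\E\eta'(V)=\delta(1-\mu)$. \done

\subsection{The Residual Channel}\label{sub:res}

The next lemma uses the Gaussian covariance identity within Stein's method, as
in \cite{chatterjee}. The Stein kernel turns out to be a quadratic form in
$a$, so \eqref{eq:Q} controls it.

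\begin{lemma}\label{lem:stein}
Let $\phi_1,\phi_2:\R^n\to\R^n$ be $C$-Lipschitz functions of $h$ with mean
zero. Let $\chi$ be a scalar function, possibly depending on $(a,W)$, with
$|\chi'|,|\chi''|\le C$. Then, uniformly in these functions,
\[
 \E_h\bigl[a^\top\phi_1\,\chi(a^\top\phi_2)\bigr]
 -\frac{\E\phi_1^\top\phi_2}m\,\E_h\chi'(a^\top\phi_2)\to0
 \qquad\text{in }L^1 .
\]
\end{lemma}

\head{Proof.}
Let $J_1,J_2$ be the Jacobians, and put
$\bar J(h)=\int_0^1\E_{h'}J_1(th+\sqrt{1-t^2}\,h')\,dt$, where $h'$ is an
independent copy of $h$. The covariance identity states that
$\E_h[\phi_1Y]=\E_h[\bar J\nabla Y]$ for every Gaussian Sobolev function $Y$.
Take $Y=\chi(a^\top\phi_2)$. Since $\norm{\bar JJ_2^\top}\le C$,
\eqref{eq:Q1} gives
\[
 \E_h[a^\top\phi_1\,\chi]=\E_h[a^\top\bar JJ_2^\top a\,\chi']
 =m^{-1}\E_h[\tr(\bar JJ_2^\top)\chi']+o_{L^1}(1).
\]
Next take $Y=(\phi_2)_j\,\chi'(a^\top\phi_2)$ in coordinate $j$, and sum over
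$j$:
\[
 \E_h[\phi_1^\top\phi_2\,\chi']=\E_h[\tr(\bar JJ_2^\top)\chi']
 +\E_h[\phi_2^\top\bar JJ_2^\top a\,\chi''] .
\]
By the Poincar\'e inequality, the last term is $O(\sqrt n\norm a_2)$, and
$\Var(\phi_1^\top\phi_2)\le Cn$. Dividing by $m$ gives the result. \done

\head{Proof of Theorem~\ref{thm:res}.}
Let $Y=a^\top(e^\circ-\bar e)$ and $\Phi(t)=\E_h\exp(\mathrm itY)$. Apply
Lemma~\ref{lem:stein} with $\phi_1=\phi_2=e^\circ-\bar e$ and
$\chi(x)=\exp(\mathrm itx)$. It gives $\E|\Phi'(t)+\varsigma^2t\Phi(t)|\to0$,
uniformly for bounded $t$. Solving the differential equation,
$\E|\Phi(t)-\exp(-\varsigma^2t^2/2)|\to0$.

So the characteristic functions of the tight triples $(W,a^\top\bar e,Y)$ and
$(W,a^\top\bar e,-\varsigma Z)$ differ by $o(1)$. Passing to weakly convergent
subsequences, we get
\begin{equation}\label{eq:clt}
 \E\varphi(W,W-a^\top e^\circ)-\E\varphi(W,W-a^\top\bar e+\varsigma Z)\to0 .
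\end{equation}
For the squared loss, $r^*+\kappa\ell'(r^*)=z^*$. Combine \eqref{eq:clt} with
\eqref{eq:rows}. \done

\subsection{Necessity}\label{sub:nec}

\head{Proof of Theorem~\ref{thm:main}(iii).}
Fix a sequence $B$ with $I\preceq B\preceq CI$. Put $M=ABA^\top$,
$T_j=m^{-1}\tr B^j$ and $\widehat T_j=m^{-1}\tr M^j$. For small $t>0$, take
$\lambda F(x)=x^\top B^{-1}x/(2t)$. Then $\eta$ is the matrix
$N=t\mu B(I+t\mu B)^{-1}$, and \eqref{eq:scalar} is solved by
\[
 1-\mu=m^{-1}\tr N,\qquad \tau^2=(1-m^{-1}\tr N^2)^{-1}.
\]
The first equation has a unique root in $(0,1)$, by monotonicity. Uniformly in
$n$, we have $\mu=1-tT_1+O(t^2)$ and $\tau^2=1+O(t^2)$.

We compute $X=(x^*)^\top B^{-1}x^*/(mt^2)$ in two ways. By
\eqref{eq:channel}, $x^*\simeq\tau Nh$. Hence
\[
 X=\frac{\mu^2\tau^2}m\tr\bigl[B(I+t\mu B)^{-2}\bigr]+o_p(1)
 =T_1-2t(T_1^2+T_2)+O(t^2)+o_p(1).
\]
Directly, $x^*=tBA^\top(I+tM)^{-1}w$, and $\norm M\le C$ with high
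probability. Hence
\[
 X=m^{-1}w^\top M(I+tM)^{-2}w=\widehat T_1-2t\widehat T_2+O(t^2)+o_p(1).
\]
Since $t$ can be arbitrarily small, we conclude in turn that
\begin{equation}\label{eq:moments}
 \widehat T_1-T_1\pto0,\qquad \widehat T_2-T_1^2-T_2\pto0 .
\end{equation}

The first conclusion, applied to $B^2$, gives
$m^{-1}\sum_i\norm{Ba_i}_2^2-T_2\pto0$. Conditionally on $a_i$, the weak law
for uniformly integrable arrays gives
\[
 \sum_{j\ne i}(a_j^\top Ba_i)^2-\norm{Ba_i}_2^2\pto0 .
\]
These differences are exchangeable in $i$, and they are bounded when
$\norm A\le C$. So their average also tends to zero. Thus the off-diagonal
entries of $M$ contribute $T_2+o_p(1)$ to $\widehat T_2$. By
\eqref{eq:moments},
\[
 \frac1m\sum_i(a_i^\top Ba_i-T_1)^2\pto0 .
\]
Exchangeability gives $a^\top Ba-T_1\pto0$. Applying this to $B_n+2I$ and to
$I$ proves \eqref{eq:Q}. \done

\section{Proofs for General Output Losses}

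Lemma~\ref{lem:exact} and \eqref{eq:clt} already cover general losses. We
first show that the population gradient in \eqref{eq:field} is asymptotically
affine, which produces the scalar $\mu$ and the bias $b$. We then read off the
channels and the Onsager relations.

\subsection{The Population Gradient}
Since $\ell''>0$, $\kappa$ is bounded and $W-a^\top e^\circ$ is tight, we have
$c\le\mu\le C$. Put
\[
 \phi_1=e^\circ-\frac m\mu\nabla\Lambda_\kappa(e^\circ)-b,\qquad
 \phi_2=e^\circ-\bar e .
\]
Both are centered $C$-Lipschitz functions of $h$. As
$\nabla\Lambda_\kappa(e)=-\E[a\,\ell_\kappa'(W-a^\top e)]$,
\[
 \E\nm{\phi_1}^2=\frac{\E\phi_1^\top\phi_2}m+\frac1\mu
 \E\bigl[a^\top\phi_1\,\ell_\kappa'(W-a^\top\bar e-a^\top\phi_2)\bigr].
\]
Apply Lemma~\ref{lem:stein} with $\chi(x)=\ell_\kappa'(W-a^\top\bar e-x)$.
Then $\E\chi'(a^\top\phi_2)=-\mu$, so the two terms cancel in the limit:
\begin{equation}\label{eq:affine}
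 \E\nm{\phi_1}^2\to0 .
\end{equation}

\subsection{Channels and Onsager Relations}
\head{Proof of Theorem~\ref{thm:gamp}.}
We have $A^\top u^*\in\partial R(e^*)$, and $R+m\Lambda_\kappa$ is strongly
convex. So \eqref{eq:field} implies $e^*\simeq e^\circ(h)$. By
\eqref{eq:field} and \eqref{eq:affine},
\[
 v^*-x_0\simeq e^\circ-\frac m\mu\nabla\Lambda_\kappa(e^\circ)+\tau h
 \simeq b+\tau h .
\]
The law of $(w,p^*)$ follows from \eqref{eq:rows} and \eqref{eq:clt}.

For the first relation in \eqref{eq:gonsager}, pass to a subsequence along
which $\kappa$ converges, and take $\varphi(w,p)=\ell_\kappa''(p)$ in
\eqref{eq:rows}. For the second, the optimality condition of
\eqref{eq:aogen} is $x_0+e^\circ=\eta(x_0+b+\phi_1+\tau h)$. By
\eqref{eq:scalargen}, \eqref{eq:affine} and Stein's identity,
\[
 \kappa=\frac{\E h^\top\eta(x_0+b+\tau h)}{m\beta}+o(1)
 =\frac{\E(\Div\eta)(x_0+b+\tau h)}{m\mu}+o(1).
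\]
This completes the proof. \done

\end{document}
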